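# How Many Boolean Attributes Does It Take to Explain Any Preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Boolean attribute model (BAM), alternatives have attributes, voters care about attributes, and each voter orders the alternatives she ranks by how many of her attributes they have. We ask how many attributes are needed in the worst case when $n$ voters each rank at most $\ell$ of $m$ alternatives. For all $2\le\ell\le m$ and $1\le n\le m^\ell$, we show that the answer is

$$\Theta\left(\ell\sqrt{\min(n,\ell)}+\frac{\log n}{\log\left(2+\frac{\log n}{\ell^{3/2}+\log m}\right)}\right).$$

For complete orders this is $\Theta(m\sqrt{\min(n,m)})$, improving on the known bound $(m-1)\min(n,m)$.

The formula has a long plateau, on which we also find the leading constant. If $\ell\to\infty$, $n/\ell\to\infty$, and $\log n=o(\ell^{3/2})$, then the answer is $(\sqrt{2\pi/3}+o(1))\ell^{3/2}$, whatever the number $m\ge \ell$ of alternatives. The upper bounds are existence results. They rest on a subset-sum theorem for random matrices that applies to exponentially many ballots at once.

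## 1 Introduction

When does an explanation of preferences tell us something? Suppose that diners each rank a few restaurants, and that we can account for all their rankings with $k$ yes/no features. This is evidence of structure only if $k$ features could not have accounted for arbitrary rankings just as well.

Anzinger, Chen, Hatschka, Sorge, and Temper (2025) study such explanations under the name *Boolean attribute models* (BAMs) and analyze the complexity of finding them. They observe that a ballot of length $\ell$ needs $\ell-1$ attributes, and that $(m-1)\min(n,m)$ attributes explain every profile with $n$ voters and $m$ alternatives. These bounds are far apart, especially for short ballots drawn from a large catalog.

We therefore ask at which number of attributes the model stops restricting preferences. Let $K(n,m,\ell)$ be the least $k$ such that $k$ attributes explain every profile with $n$ voters, $m$ alternatives, and orders of length at most $\ell$. A survey of this size can refute the hypothesis of $k$ attributes exactly when $k<K(n,m,\ell)$.

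**Our contribution.** We determine $K$ up to absolute constant factors in all three parameters. Put

$$L=\log n,\qquad A=\ell^{3/2}+\log m,\qquad Q=2+L/A,\qquad F(n,m,\ell)=\ell\sqrt{\min(n,\ell)}+\frac{L}{\log Q}.$$

Theorems 1 and 2 show that $K=\Theta(F)$ whenever $2\le \ell\le m$ and $n\le m^\ell$. Beyond $n=m^\ell$, the value of $K$ no longer changes. Table 1 lists the resulting regimes.

| Range | $K(n,m,\ell)$ | |
|---|---|---|
| $n\le\ell$ | $\Theta(\ell\sqrt n)$ | [T1, T2] |
| $n\ge \ell$ and $L\le\ell^{3/2}$ | $\Theta(\ell^{3/2})$ | [T1, T2] |
| $\ell\to\infty$, $n/\ell\to\infty$, $L=o(\ell^{3/2})$ | $(\sqrt{2\pi/3}+o(1))\ell^{3/2}$ | [T3] |
| $\ell^{3/2}\le L\le A$ | $\Theta(L)$ | [T1, T2] |
| $L\ge A$ | $\Theta(L/\log Q)$ | [T1, T2] |

*Table 1: Worst-case number of attributes for $2\le\ell\le m$ and $n\le m^\ell$.*

Two consequences stand out. First, going from $\ell$ voters to $2^{\ell^{3/2}}$ voters costs only a constant factor, however large the catalog is. Second, the expressive power of the model jumps. For large $\ell$, $1.44\,\ell^{3/2}$ attributes cannot explain all orders of just $\ell$ alternatives, while $1.45\,\ell^{3/2}$ attributes explain all orders of length $\ell$ over $2^{\Omega(\sqrt\ell)}$ alternatives (Corollary 2).

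**Related work.** With real attributes and weights, $\ell-1$ dimensions always suffice, by polynomial interpolation. The phenomena above are thus caused by the Boolean restriction. Ohsaka and Togashi (2023) count the rankings that real inner products can express. Bangachev, Bresler, Kogan, and Polyanskiy (2026) study the dimension needed for retrieval with a margin. In those settings the listed items must beat all unlisted ones, whereas a BAM leaves unranked alternatives unconstrained.

For very large $m$ and all possible ballots, our answer is $\Theta(\ell\log m/\log\ell)$. This order is familiar from coin weighing (Erdős and Rényi 1963), whose counting argument we adapt. Bshouty and Mazzawi (2015) obtain $m$ Boolean vectors of such a dimension of which any $\ell$ are linearly independent. Independence provides real weights for a voter, but we need weights in $\{0,1\}$.

Our upper bound follows the Fourier approach to discrepancy of Kuperberg, Lovett, and Peled (2017), Hoberg and Rothvoss (2019), and Franks and Saks (2020). The closest result is Theorem 4 of Borst, Dadush, and Mikulincer (2023). For a random $\ell\times B$ matrix with $B\ge\mathrm{poly}(\ell)$, it hits all integer targets in a ball of radius at most $O(\sqrt B)$, with failure probability $\exp(-B/\mathrm{poly}(\ell))$. We need to work with $B=o(\ell^{3/2})$, with radius up to $\Omega(B)$, and with failure probability $e^{-\Omega(B)}$ or smaller. Other borrowed ideas are credited where they are used.

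## 2 Preliminaries

The result marked (⋆) is proved in Appendix A. Logarithms are binary, and $[t]=\{1,\dots,t\}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $x_+$ for $\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Preference profiles and BAMs.** In a *profile*, each voter $v$ has a strict linear order $\succ_v$ on a subset of the alternatives. The size of this subset is the *length* of the order. A *$k$-BAM* consists of vectors $\mathsf{has}(a),\mathsf{cares}(v)\in\{0,1\}^k$ such that

$$\mathrm{score}_v(a):=\langle\mathsf{has}(a),\mathsf{cares}(v)\rangle$$

satisfies $\mathrm{score}_v(a)>\mathrm{score}_v(a')$ whenever $a\succ_v a'$. The *Borda score* $\beta_v(a)$ is the number of alternatives that $v$ ranks below $a$. It is $0$ if $v$ does not rank $a$.

**Fundamental properties.** The function $K$ is nondecreasing in each argument. Every order extends to one of length exactly $\ell$, and there are at most $m^\ell$ of those. Hence $K(m^\ell,m,\ell)$ attributes explain any number of voters.

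**Lemma 1.** *Suppose that $v$ ranks every member of $X$ above every member of $Y$, where $|X|=|Y|=r$. Then every BAM satisfies $\sum_{a\in X}\mathrm{score}_v(a)-\sum_{a\in Y}\mathrm{score}_v(a)\ge r^2$.*

*Proof.* The $i$-th best members of $X$ and $Y$ are at least $r$ positions apart, so their scores differ by at least $r$. ∎

The next lemma lets us work with small signed integers.

**Lemma 2.** *Let $h_a,x_v\in\mathbb Z^B$ be given for all alternatives $a$ and voters $v$. Suppose that one of the two families has entries in $\{0,\pm1\}$ and the other has entries in $[-4,4]$. Then there are $\mathsf{has}$ and $\mathsf{cares}$ functions on $16B$ attributes such that $\mathrm{score}_v(a)-\langle h_a,x_v\rangle$ depends only on $v$.*

*Proof.* Split each entry in $[-4,4]$ into four entries in $\{0,\pm1\}$, and then separate positive and negative parts. This writes $\langle h_a,x_v\rangle$ as a sum of $16B$ terms $\pm\mathbf 1_X(v)\mathbf 1_Y(a)$. A positive term is an attribute that the voters in $X$ care about and the alternatives in $Y$ have. For a negative term use the complement of $Y$ instead, which adds $\mathbf 1_X(v)$ to all scores of $v$. ∎

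## 3 Lower Bounds

**Theorem 1.** *If $2\le\ell\le m$ and $1\le n\le m^\ell$, then $K(n,m,\ell)\ge c\,F(n,m,\ell)$.*

*Proof.* Let $k=K(n,m,\ell)\ge1$. We treat the two terms of $F$ separately.

**The first term.** We use the argument behind Lindsey's lemma. Let $N$ be the largest power of two not exceeding $\ell$, and let $p=\min(n,N-1)$. Let $U$ consist of $p$ nonconstant rows of the Sylvester–Hadamard matrix of order $N$. These rows are orthogonal and each sums to zero.

Voter $v\in[p]$ ranks the alternatives $a\in[N]$ with $U_{va}=1$ above those with $U_{va}=-1$. By Lemma 1,

$$\sum_{v,a}U_{va}\,\mathrm{score}_v(a)\ge pN^2/4.$$

One attribute contributes at most $\sqrt p\,\|U\|\sqrt N=N\sqrt p$ to this sum. Therefore

$$k\ge N\sqrt p/4\ge \ell\sqrt{\min(n,\ell)}/16.\tag{1}$$

**The second term for small $L$.** Take $s=\min(m,\lfloor\sqrt n\rfloor)$ alternatives and one voter for each ordered pair of them. The $\mathsf{has}$ vectors must be distinct, so $k\ge\log s$. Together with $k\ge 1$, this gives $k\ge c\min(L,\log m)$. Also, (1) gives $k\ge c\min(L,\ell^{3/2})$. Hence $k\ge c\min(L,A)$.

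We may therefore assume that $L\ge C_1A$ for a large constant $C_1$, and also that $k\le L$.

**The second term for large $L$.** Since $L\le\ell\log m$, we have $\ell\ge C_1$ and $\log m\ge C_1\sqrt\ell$. In particular, $m\ge4\ell^2$. Choose a power of two $q\in(m/(2\ell),m/\ell]$ and put $d=\lfloor L/(8\log m)\rfloor$. Then

$$q\ge\sqrt m\ge\ell,\qquad 2\le d\le\ell/8,\qquad q^{2d}\le n,\qquad d\log q\ge L/32.$$

For each integer $t$ with $2d\le t\le\ell/2$ we build a profile from a Reed–Solomon code. Fix $t$ distinct points $z_1,\dots,z_t\in\mathbb F_q$ and use $[t]\times\mathbb F_q$ as the set of alternatives. Each polynomial $P$ of degree less than $d$ defines a *block* $\{(i,P(z_i)):i\in[t]\}$. For every two distinct blocks $X,Y$, add a voter who ranks $X\setminus Y$ above $Y\setminus X$. This profile has at most $n$ voters, at most $m$ alternatives, and orders of length at most $\ell$. It thus has a $k$-BAM.

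Put $\sigma_X=\sum_{a\in X}\mathsf{has}(a)\in\{0,\dots,t\}^k$. Distinct blocks share fewer than $d\le t/2$ elements, so Lemma 1 gives

$$\|\sigma_X-\sigma_Y\|_1\ge t^2/4.\tag{2}$$

In particular, $q^d\le(t+1)^k$. For $t=2d$ this yields

$$L\le Ck\log(2+L/\log m).\tag{3}$$

Now take $t=\lfloor\ell/2\rfloor$. The $t$ elements of a uniformly random block $X$ are pairwise independent. Hence each coordinate of $\sigma_X$ has variance at most $t/4$, and $\mathbb E\|\sigma_X-\mathbb E\sigma_X\|_1\le k\sqrt t/2$. At least half of the points $\sigma_X$ therefore lie in one $\|\cdot\|_1$-ball of radius $k\sqrt t$. By (2), the open balls of radius $t^2/8$ around them are disjoint. Comparing volumes gives $q^d/2\le(1+8k/t^{3/2})^k$. Since $k\le L$,

$$L\le Ck\log(2+L/\ell^{3/2}).\tag{4}$$

One of $L/\log m$ and $L/\ell^{3/2}$ is at most $2L/A$. So (3) or (4) gives $k\ge cL/\log Q$. ∎

## 4 Upper Bounds

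We give the alternatives random signed attributes. The following proposition says that every voter can then reach any score vector of moderate norm on her ballot, up to an error of one per alternative.

**Proposition 1 (⋆).** *There are absolute constants $w_0,C_0$ with the following property. Let $\mathcal S$ be a family of at most $n$ subsets of $[m]$, each of size $\ell\ge1$. Let $w\ge w_0$ and $B$ be integers with*

$$B\ge\max\{\ell^{7/5},\ w^{1000},\ C_0w^6\log m,\ C_0\log n/\log w\}.$$

*Then there is a matrix $H\in\{0,\pm1\}^{m\times B}$ such that, for every $S\in\mathcal S$ and every $b\in\mathbb Z^S$ with $\|b\|\le B/w^4$, some $x\in\{-4,\dots,4\}^B$ satisfies*

$$|(Hx)_i-b_i|\le1\quad\text{for all } i\in S.$$

*If also $B\ge C_0\log n$, then we can require $(Hx)_i=b_i$ for all $i\in S$.*

We take $w_0$ to be an integer. A larger $w$ shrinks the set of targets and in return serves more ballots. This tradeoff produces the denominator $\log Q$.

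**Theorem 2.** *If $2\le\ell\le m$ and $n\ge1$, then $K(n,m,\ell)\le C\,F(n,m,\ell)$.*

*Proof.* Extend all orders to length $\ell$ and delete the alternatives that nobody ranks. Since $F$ is nondecreasing in $m$, we may assume that $m\le n\ell$.

We find vectors as in Lemma 2, with $B=O(F)$, such that $|\langle h_a,x_v\rangle-3\beta_v(a)|\le1$ whenever $v$ ranks $a$. These inner products decrease strictly along every order, so Lemma 2 then gives a $16B$-BAM.

**Case 1: $n<\ell$.** Apply Proposition 1 with the *voters* as the ground set. Let $\mathcal S$ contain only the set of all voters, and take $w=w_0$ and $B=\lceil C\ell\sqrt n\rceil$. The rows of $H$ serve as the vectors $x_v$. For each alternative $a$, the target $(3\beta_v(a))_v$ has norm at most $3\ell\sqrt n$, and its solution serves as $h_a$.

**Case 2: $n\ge\ell$.** Apply Proposition 1 to the sets of alternatives ranked by the voters, with

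$$w=\max\{w_0,\lfloor Q^{1/2000}\rfloor\},\qquad B=\big\lceil C\big(A\sqrt Q+L/\log Q\big)\big\rceil.$$

We have $w^{1000}=O(\sqrt Q)$ and $\log w\ge c\log Q$. So for large $C$ the hypotheses hold, and $B/w^4\ge3\ell^{3/2}$. The rows of $H$ serve as the vectors $h_a$, and the solution for the target $3\beta_v$ serves as $x_v$.

It remains to bound $A\sqrt Q$. If $L\le A$, then $Q\le3$ and $A\le\ell^{3/2}+\log\ell+L=O(F)$. If $L>A$, then $AQ\le3L$, so $A\sqrt Q\le3L/\sqrt Q=O(L/\log Q)$. In both cases $B=O(F)$. ∎

Setting $\ell=m$ or $n=m^\ell$ in Theorems 1 and 2 gives two special cases.

**Corollary 1.** *Let $2\le \ell\le m$.*

1. *Profiles of $n$ complete orders need $\Theta(m\sqrt{\min(n,m)})$ attributes in the worst case.*
2. *The minimum number of attributes that explains all orders of length $\ell$ over $m$ alternatives is*
$$\Theta\left(\ell^{3/2}+\frac{\ell\log m}{\log\big(2+\min(\ell,\ (\log m)/\sqrt\ell)\big)}\right).$$

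## 5 The Constant on the Plateau

**Theorem 3.** *For every $\varepsilon>0$ there are $\delta>0$ and $\ell_0$ such that, if $m\ge\ell\ge\ell_0$ and $\ell/\delta\le n\le2^{\delta\ell^{3/2}}$, then*

$$\left|K(n,m,\ell)-\sqrt{2\pi/3}\;\ell^{3/2}\right|\le\varepsilon\ell^{3/2}.$$

*Proof.* It suffices to consider sequences of parameters with $\ell\to\infty$, $n/\ell\to\infty$, and $\log n=o(\ell^{3/2})$. For an order of length $\ell$, let $u_v=\beta_v-(\ell-1)/2$, viewed as a vector indexed by the ranked alternatives. Its norm is $D=\sqrt{\ell(\ell^2-1)/12}$. We must show that $K=(\sqrt{8\pi}+o(1))D$.

**Lower bound.** Let the voters rank the same $\ell$ alternatives independently and uniformly at random. For a fixed set $T$ of $j$ alternatives, the sum $u_v(T)=\sum_{a\in T}u_v(a)$ has mean zero and variance

$$\frac{j(\ell-j)}{\ell(\ell-1)}D^2\le(1/4+o(1))D^2.$$

If $\min(j,\ell-j)\ge\sqrt\ell$, this rank sum is asymptotically normal (Mann and Whitney 1947). Otherwise its variance is $o(D^2)$. Bounded second moments give convergence of first absolute moments, so uniformly in $T$,

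$$\mathbb E\,u_v(T)_+\le(1/\sqrt{8\pi}+o(1))D.$$

By Hoeffding's (1963) inequality for sampling without replacement, $u_v(T)/D$ is subgaussian with an absolute constant. So is its positive part. Hence the average of $u_v(T)_+/D$ over the voters exceeds its mean by $\tau$ with probability at most $e^{-c\tau^2n}$. Take $\tau=(\ell/n)^{1/4}$. A union bound over the $2^\ell$ sets $T$ yields a profile with

$$\sum_vu_v(T)_+\le(1/\sqrt{8\pi}+o(1))\,nD\quad\text{for all }T.\tag{5}$$

Consider a $k$-BAM for this profile, and let $T_i$ be the set of alternatives that have attribute $i$. Both $u_v$ and $\mathrm{score}_v-u_v$ are nonincreasing along $\succ_v$, and $u_v$ sums to zero. By Chebyshev's sum inequality their inner product is nonnegative. Thus

$$D^2\le\langle u_v,\mathrm{score}_v\rangle\le\sum_{i=1}^ku_v(T_i)_+.$$

Summing over $v$ and applying (5) gives $k\ge(\sqrt{8\pi}-o(1))D$.

**Upper bound.** As before, assume that all orders have length $\ell$ and that $m\le n\ell$. Let $k=\lceil\sqrt{8\pi}D\rceil$ and draw $g_1,\dots,g_k\in\{\pm1\}^m$ independently and uniformly. Alternative $a$ has attribute $j$ if $g_j(a)=1$. Voter $v$ cares about $j$ if $\langle u_v,g_j\rangle>0$.

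Fix $v$ and restrict all vectors to her ballot. Up to an additive constant, her score vector is $R_v/2$, where

$$R_v=\sum_jg_j\,\mathbf 1[\langle u_v,g_j\rangle>0].$$

Put $\hat u=u_v/D$ and $\mu=\mathbb E\big[g\,\mathbf 1[\langle\hat u,g\rangle>0]\big]$, where $g$ is a uniform sign vector. We estimate $\mu$ as in the $2/\pi$ theorem (O'Donnell 2014, Chapter 5). For unit vectors $y$ with $\|y\|_\infty=o(1)$, the variable $\langle y,g\rangle$ is asymptotically standard normal, and $\mathbb E\langle y,g\rangle_+=1/\sqrt{2\pi}+o(1)$. Taking $y=\hat u$ gives $\langle\mu,\hat u\rangle=1/\sqrt{2\pi}+o(1)$. Moreover, uniformly in $a$,

$$|\mu(a)|\le\Pr\Big[\big|\textstyle\sum_{a'\ne a}\hat u(a')g(a')\big|\le|\hat u(a)|\Big]=o(1).$$

We may therefore also take $y=\mu/\|\mu\|$, which gives $\|\mu\|\le\mathbb E\langle y,g\rangle_+=1/\sqrt{2\pi}+o(1)$. Together, these estimates imply $\|\mu-\hat u/\sqrt{2\pi}\|=o(1)$, and so $\|k\mu/2-u_v\|=o(D)$.

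The inner product of a summand of $R_v$ with any unit vector is subgaussian with an absolute constant. A $\tfrac12$-net of the sphere thus gives

$$\Pr[\|R_v-k\mu\|>\tau k]\le5^\ell e^{-c\tau^2k}.$$

Take $\tau=((\ell+\log n)/k)^{1/4}=o(1)$. By a union bound, some outcome has $\|R_v/2-u_v\|=o(D)$ for all voters at once.

For each $v$ there is then an integer $\gamma_v$ such that the integer vector $b_v=\beta_v+\gamma_v-\mathrm{score}_v$ has norm $o(D)$ on her ballot. Apply the exact version of Proposition 1 to these targets with $w=w_0$. Since $\log m\le\log n+\log\ell$, some $B=o(\ell^{3/2})$ meets all the hypotheses. By Lemma 2, $16B$ further attributes make the scores on each ballot equal to $\beta_v$ plus a constant. The total is $k+16B=(\sqrt{8\pi}+o(1))D$. ∎

Taking $n=m^\ell$ gives the jump described in the introduction.

**Corollary 2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $\ell$. No BAM with fewer than $(\sqrt{2\pi/3}-\varepsilon)\ell^{3/2}$ attributes explains all orders of $\ell$ alternatives. Some BAM with at most $(\sqrt{2\pi/3}+\varepsilon)\ell^{3/2}$ attributes explains all orders of length $\ell$ over $\lfloor2^{\delta\sqrt\ell}\rfloor$ alternatives.*

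## 6 Conclusion and Open Questions

We determined, up to constant factors, the number of attributes at which BAMs stop restricting preferences, and we found the leading constant on the plateau. The results are asymptotic, and we made no attempt to keep the hidden constants small.

Our proof finds the $\mathsf{cares}$ vectors by showing that an event has positive probability. Can a BAM with $O(F)$ attributes always be found in polynomial time? It would also be interesting to know the leading constant when $n$ is proportional to $\ell$, and the analogue of $F$ when every ranked alternative must beat every unranked one.

## A Additional Material for Section 4

We prove Proposition 1. We first give deterministic conditions under which a matrix reaches all targets. We then show that a random matrix meets these conditions on every ballot.

Throughout, $\ell\le B^{5/7}$ and $w_0\le w\le B^{0.001}$. Put $\eta=w^{-4}\ge B^{-0.004}$. The constants $c,C$ do not depend on $w_0$ or $C_0$. Choosing $w_0$ large makes both $w$ and $B$ large, and $o(\cdot)$ refers to $B\to\infty$, uniformly in the other parameters.

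Write $e(t)=e^{2\pi it}$, and let $[\![t]\!]$ be the distance from $t$ to $\mathbb Z$. We represent points $\theta$ of the torus $\mathbb R^\ell/\mathbb Z^\ell$ in $[-\frac12,\frac12]^\ell$, and $|\theta|$ is the Euclidean norm of the representative. A random vector $h$ is *lazy* if its entries are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its characteristic function is

$$\chi(\theta)=\mathbb E\,e(\langle\theta,h\rangle)=\prod_i\cos^2(\pi\theta_i),\qquad 1-\pi^2|\theta|^2\le\chi(\theta)\le e^{-\pi^2|\theta|^2}.\tag{6}$$

### A.1 A Deterministic Criterion

Let $M\in\{0,\pm1\}^{\ell\times B}$ have columns $h_j$, and let $M_J$ be the submatrix with columns in $J$. Define

$$\Delta(\theta)=\frac1B\sum_j[\![\langle\theta,h_j\rangle]\!].$$

This function is even and subadditive on the torus. Consider the following properties.

- **(P1)** $\Delta(\theta)\ge\eta|\theta|$ whenever $|\theta|\le w$.
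- **(P2)** Among any $w$ points with pairwise distances greater than $w$, one has $\Delta\ge\eta$.
- **(P3)** $\|M_J\|^2\le B^{0.8}$ whenever $|J|\le B^{0.75}$.
- **(P4)** $\Delta(\theta)\ge\eta$ whenever $|\theta|>w$.

**Lemma 3.** *Suppose that (P1)–(P3) hold, and let $b\in\mathbb Z^\ell$ satisfy $\|b\|\le\eta B$. Then some $x\in\{-4,\dots,4\}^B$ has $\|Mx-b\|_\infty\le1$. If (P4) holds too, some such $x$ has $Mx=b$.*

*Proof.* **A fractional solution.** By (P1) near zero and homogeneity, $\|M^\top\theta\|_1\ge\eta B\|\theta\|$ for all $\theta\in\mathbb R^\ell$. By Cauchy–Schwarz,

$$MM^\top\succeq\eta^2B\,I\succeq B^{0.992}I.\tag{7}$$

Since $\|M^\top\theta\|_1$ is the support function of $M[-1,1]^B$, that set contains $b$. Take a vertex $y$ of $\{y\in[-1,1]^B:My=b\}$. The set $J$ of its nonintegral coordinates has size at most $\ell$. Write $y_j=z_j+\alpha_j$ with $z_j\in\{0,\pm1\}$ and $|\alpha_j|\le\frac12$.

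**Random rounding.** Like Barvinok and Hartigan (2010), we use an integer random vector whose mean is the fractional solution. Let

$$x_j=z_j+X_j-X_j'+\operatorname{sgn}(\alpha_j)(Y_j+Y_j'),$$

where $X_j,X_j'$ are Bernoulli$(\frac14)$, $Y_j,Y_j'$ are Bernoulli$(p_j)$ with $p_j=|\alpha_j|/2$, and all are independent. Then $|x_j|\le4$ and $\mathbb Ex_j=y_j$.

For $p\le\frac14$, the function $\varphi_p(t)=1-p+p\,e(t)$ has real part at least $\frac12$. We can therefore write

$$\mathbb E\,e(t(x_j-y_j))=e^{-V_j(t)+i\psi_j(t)},\qquad e^{-V_j}=|\varphi_{1/4}|^2|\varphi_{p_j}|^2,$$

with $V_j$ even, $\psi_j$ odd, and their first three derivatives bounded by an absolute constant. Here $\psi_j'(0)=0$, and $\psi_j=0$ for $j\notin J$. Using $|\varphi_p(t)|^2=1-4p(1-p)\sin^2(\pi t)$, we obtain for all real $t$

$$3[\![t]\!]^2\le V_j(t)\le Ct^2,\qquad |\psi_j'(t)|\le Ct^2.\tag{8}$$

There is also an absolute constant $c_1>0$ such that $V_j''(t)\ge c_1$ for $|t|\le c_1$.

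Following Hoberg and Rothvoss (2019), we add an independent lazy vector $\zeta$. Put $t_j=\langle\theta,h_j\rangle$, $V=\sum_jV_j(t_j)$, $\Psi=\sum_j\psi_j(t_j)$, and $f=e^{-V}$. Fourier inversion gives

$$\Pr[Mx+\zeta=b]=\int_{[-1/2,1/2]^\ell}\chi f\cos\Psi\;d\theta.\tag{9}$$

It suffices to show that this integral is positive.

**Almost all mass is near zero.** Let $Z=\int\chi f$, $r=B^{-0.1}$, and $U=\{\theta:|\theta|\le r\}$. We claim that

$$\int_U\chi f\ge0.98\,Z.\tag{10}$$

By (6) and (8), $\chi f\ge\frac12$ when $\|\theta\|_\infty\le B^{-2}$, so $Z\ge\frac12B^{-2\ell}$. Outside $\Theta=\{\Delta\le B^{-1/8}\}$ we have $V\ge3B\Delta^2\ge3B^{3/4}$. Since $\ell\log B=o(B^{3/4})$, the complement of $\Theta$ contributes $o(Z)$.

By subadditivity and (P1), two points of $\Theta$ at distance at most $w$ are in fact at distance at most $2B^{-1/8}/\eta\le r$. Take a maximal subset of $\Theta$ that contains $0$ and has pairwise distances greater than $w$. By (P2) it has fewer than $w$ points. The balls of radius $r$ around these points cover $\Theta$.

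Let $\theta^*\ne0$ be one of these points. Both $f$ and $\chi$ are trigonometric polynomials with nonnegative Fourier coefficients. Parseval's identity therefore gives

$$\int f(\theta)\chi(\theta-\theta^*)\,d\theta\le Z.$$

On the ball around $\theta^*$ we have $\chi(\theta-\theta^*)\ge\frac12$, so $f$ has integral at most $2Z$ there. On the same ball, $\chi(\theta)\le e^{-\pi^2(w-1)^2}$. All balls other than $U$ thus contribute at most $2we^{-\pi^2(w-1)^2}Z\le0.01Z$. This proves (10).

**The phase is small near zero.** For $\theta\in U$, fewer than $s=\lfloor B^{0.75}\rfloor$ indices have $|t_j|>c_1$. Otherwise (P3), applied to $s$ of them, would give $c_1^2s\le B^{0.8}r^2=B^{0.6}$. By (7) and (P3), on $U$ we therefore have

$$\nabla^2V\succeq(c_1B^{0.992}-CB^{0.8})I\succeq\lambda I,\qquad\text{where }\lambda=B^{0.99}.$$

Let $\nu$ be the probability measure on $U$ with density proportional to $\chi f$. It is symmetric about zero, and $-\ln\chi$ is convex on $U$.

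We use the following consequence of the Brascamp–Lieb (1976) inequality. If a probability measure on a convex body has density $e^{-W}$ with $\nabla^2W\succeq\lambda I$, then every smooth $g$ satisfies $\operatorname{Var}g\le\lambda^{-1}\mathbb E\|\nabla g\|^2$.

Applying this to $g=t_j$ and then to $g=t_j^2$ gives $\mathbb E_\nu t_j^2\le\ell/\lambda$ and $\mathbb E_\nu t_j^4\le5\ell^2/\lambda^2$. The function $\Psi$ is odd, so it has mean zero. Its gradient is $\sum_{j\in J}\psi_j'(t_j)h_j$. By (P3) and (8),

$$\mathbb E_\nu\Psi^2\le\frac{CB^{0.8}}{\lambda}\sum_{j\in J}\mathbb E_\nu t_j^4\le\frac{CB^{0.8}\ell^3}{\lambda^3}\le CB^{0.8+15/7-2.97}=o(1).$$

Hence $\mathbb E_\nu\cos\Psi\ge0.9$. By (10), the integral (9) is at least $(0.9\cdot0.98-0.02)Z>0$.

**The exact version.** If (P4) holds, then $\Theta\subseteq U$. We repeat the argument with $\zeta=0$ and with $1$ in place of $\chi$. The decay of $\chi$ was needed only for the balls other than $U$, and now there are none. ∎

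### A.2 Proof of Proposition 1

Let $H$ have $B$ independent lazy columns. We show that, with positive probability, for every $S\in\mathcal S$ the rows in $S$ satisfy the required properties once a few columns are replaced by zero. These columns may depend on $S$. The proposition then follows from Lemma 3, by setting $x_j=0$ on the replaced columns.

Call $\theta$ a *grid point* if its coordinates are multiples of $B^{-3}$. For one set $S$ there are $B^{3\ell}$ grid points and $B^{3\ell w}=e^{o(B)}$ tuples of $w$ grid points.

**Two basic estimates.** Let $h$ be lazy, and put $\mu(\theta)=\min(1,|\theta|)$ and $W=1-\cos(2\pi\langle\theta,h\rangle)$. By (6), $\mathbb EW\ge\mu(\theta)^2/2$. Also, $W\le2\pi^2[\![\langle\theta,h\rangle]\!]^2$ and $\mathbb E\langle\theta,h\rangle^4\le C|\theta|^4$, so $\mathbb EW^2\le C\mu(\theta)^4$. The Paley–Zygmund inequality gives an absolute constant $\kappa\in(0,\frac14]$ such that

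$$\Pr\big[\,[\![\langle\theta,h\rangle]\!]\ge\kappa\mu(\theta)\,\big]\ge4\kappa.$$

Call $\theta$ *detected* if at least $2\kappa B$ columns $h$ satisfy $[\![\langle\theta,h\rangle]\!]\ge\kappa\mu(\theta)$. By Chernoff's bound, a fixed $\theta$ is undetected with probability at most $e^{-cB}$.

Next, suppose that each column independently has some property with probability at most $C/w$. Then the probability that at least $\kappa B$ columns have it is at most

$$2^B(C/w)^{\kappa B}\le w^{-\kappa B/2}.\tag{11}$$

**Sparse points.** In $\mathbb R^m/\mathbb Z^m$, at most $(mB^3)^{w^6}\le e^{B/C_0+o(B)}$ grid points have $w^6$ or fewer nonzero coordinates. With probability at least $\frac34$, all of them are detected. This one event serves all sets $S$.

We now fix $S$ and restrict the columns to $S$.

**Points of norm at most $w$.** We distinguish nearly sparse points from the others, as Rudelson and Vershynin (2008) do. Let $\theta$ be a grid point with $0<|\theta|\le w$, and put $\tau=|\theta|/w^3$. Write $\theta=\theta'+\theta''$, where $\theta'$ keeps the $w^6$ coordinates of largest absolute value (all of them if $\ell\le w^6$). Then $\|\theta''\|_\infty\le\tau\le w^{-2}$. We claim that, outside an event of probability $w^{-\kappa B/2}$, if $\theta'$ is detected then

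$$\text{at least }\kappa B\text{ columns }h\text{ satisfy }[\![\langle\theta,h\rangle]\!]\ge\tau.\tag{12}$$

*Case 1: $|\theta''|\ge w\tau$.* Let $N=\lfloor1/(2\tau)\rfloor$. The Fejér kernel $\sum_{|q|<N}(1-|q|/N)e(qt)$ is nonnegative, and it is at least $4N/\pi^2$ when $[\![t]\!]\le\tau$. For $|q|<N$ we have $\|q\theta''\|_\infty\le\frac12$, so $\chi(q\theta)\le\chi(q\theta'')\le e^{-\pi^2q^2|\theta''|^2}$. Hence

$$\Pr\big[\,[\![\langle\theta,h\rangle]\!]\le\tau\,\big]\le\frac CN\sum_{|q|<N}e^{-\pi^2q^2|\theta''|^2}\le C\tau\Big(1+\frac1{|\theta''|}\Big)\le\frac Cw.$$

The claim follows from (11).

*Case 2: $|\theta''|<w\tau$.* Since $\mu(\theta)\ge|\theta|/w$, we have $|\theta''|<\mu(\theta)/w$. We also have $\mu(\theta')\ge\mu(\theta)/2$. By Chebyshev's inequality, $|\langle\theta'',h\rangle|>\kappa\mu(\theta)/4$ has probability at most $C/w^2$. By (11), we may assume that this happens for fewer than $\kappa B$ columns. If $\theta'$ is detected, at least $\kappa B$ columns remain with $[\![\langle\theta,h\rangle]\!]\ge\kappa\mu(\theta)/4\ge\tau$. This proves the claim.

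**Separated points.** Let $\theta_1,\dots,\theta_w$ be grid points with pairwise distances at least $w/2$. Call a column $h$ *aligned* if $[\![\langle\theta_i,h\rangle]\!]\le\frac16$ for all $i$. An aligned column has $|\sum_ie(\langle\theta_i,h\rangle)|\ge w/2$. On the other hand, by (6),

$$\mathbb E\Big|\sum_ie(\langle\theta_i,h\rangle)\Big|^2=\sum_{i,i'}\chi(\theta_i-\theta_{i'})\le2w.$$

So a column is aligned with probability at most $8/w$. By (11), outside an event of probability $w^{-\kappa B/2}$,

$$\text{at least }\kappa B\text{ columns are not aligned.}\tag{13}$$

**Heavy sets of columns.** Call a set of at most $B^{0.75}$ columns *heavy* if the submatrix it forms has squared norm greater than $B^{0.8}$. Hoeffding's inequality and $\frac14$-nets of the two unit spheres show that a fixed set is heavy with probability at most $9^{\ell+B^{0.75}}e^{-B^{0.8}/8}$. The expected number of heavy sets is therefore at most $e^{-B^{0.8}/10}$.

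Disjoint sets of columns are independent. So $\lceil B^{0.22}\rceil$ pairwise disjoint heavy sets exist with probability at most $e^{-B^{1.02}/10}\le w^{-B}$. Outside this event, a maximal family of disjoint heavy sets covers at most $B^{0.97}\le\kappa B/2$ columns. Replacing these columns by zero gives a matrix $M$ that satisfies (P3).

**The union bound.** We have $n\le w^{B/C_0}$. Over all sets $S$, grid points, and tuples, the exceptional events of the last three steps have total probability at most

$$n\,e^{o(B)}\,w^{-\kappa B/2}\le\tfrac14.$$

If $B\ge C_0\log n$, we also require that every grid point of every $S\in\mathcal S$ is detected. This fails with probability at most $nB^{3\ell}e^{-cB}\le\frac14$. Including the event for sparse points, the total failure probability is at most $\frac34$. Fix an outcome in which nothing fails.

**Verifying the properties.** At most $\kappa B/2$ columns were replaced, so $M$ satisfies the following on the grid.

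- By (12), $\Delta(\theta)\ge\kappa|\theta|/(2w^3)\ge2\eta|\theta|$ whenever $|\theta|\le w$.
- By (13), any $w$ points with pairwise distances at least $w/2$ have $\sum_i\Delta(\theta_i)\ge\kappa/12$. So one of them has $\Delta\ge2\eta$.
- If $B\ge C_0\log n$, then $\Delta(\theta)\ge\kappa^2\ge2\eta$ whenever $|\theta|\ge1$.

Given an arbitrary $\theta$, round its coordinates toward zero to obtain a grid point. This does not increase $|\theta|$, moves $\theta$ by at most $B^{-2}$, and changes $\Delta$ by at most $B^{-2}$. Since $\eta/B\ge3B^{-2}$, we obtain (P1) for $|\theta|\ge1/B$. We likewise obtain (P2), and (P4) when $B\ge C_0\log n$.

Finally, for $|\theta|\le1/B$ every column satisfies $|\langle\theta,h_j\rangle|\le\sqrt\ell/B\le\frac12$. Thus $\Delta$ is homogeneous on this ball, and (P1) extends to it from its boundary. ∎
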